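\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,natbib,fullpage,algorithm,algorithmic}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\cS}{\mathcal S}
\newcommand{\cA}{\mathcal A}
\newcommand{\cL}{\mathcal L}
\newcommand{\EE}{\mathbb E}
\newcommand{\RR}{\mathbb R}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\hgt}{ht}
\DeclareMathOperator{\col}{col}
\DeclareMathOperator*{\argmax}{argmax}

\begin{document}

\title{Policy Optimization with $m$ Neural Networks\\ Amplifies Errors by $H^{1+1/m}$}
\author{Claude}
\date{Autonomous unpublished manuscript}
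\maketitle

\begin{abstract}
The policy of proximal policy optimization (PPO) depends on all of its past critics. Its global guarantees therefore either store every critic or require the average of the critics to fit in one network, which is justified for linearized networks but not for general ones. We study what can be achieved with $m$ stored networks of any architecture, given only that each policy can be evaluated to accuracy $\epsilon$. For horizon $H$, a variant of PPO whose trust region is a window of stages has suboptimality at most $mH^{1+1/m}\epsilon$. Hence logarithmically many networks come within a logarithmic factor of the optimal $H\epsilon$, for which earlier methods store nearly $H$ networks. Our main result is that the exponent $1+1/m$ is optimal, for every $m$, among all methods whose action probabilities are monotone in the stored critics. Without monotonicity, the exponent is still at least $1+1/(2^m-1)$. Both lower bounds hold for every iterate and for any number of iterations.
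\end{abstract}

\section{Introduction}
Proximal and trust region policy optimization \citep{trpo,ppo} improve a policy by small steps along a learned action-value function, the critic. \citet{liu} proved that a neural version of PPO converges globally by treating it as mirror descent. An important feature of their bound is how it propagates errors. With horizon $H$ and values in $[0,1]$, a critic error $\epsilon$ costs order $H\epsilon$, whereas approximate policy iteration can lose order $H^2\epsilon$ \citep{bt}. The price is that the current policy is the softmax of the sum of all past critics. \citet{liu} refit one actor network to the running average of the critics. This succeeds because their networks are wide enough to be almost linear in their weights. Even so, they find that the error of the actor enters with a much larger weight than that of the critic. For networks that learn features, an average of many critics need not be representable at all. Other analyses either assume that the actor can fit its target \citep{alfano} or keep every critic \citep{politex}.

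This leaves three questions about general networks. (i) How small can the amplification of the critic error be if only $m$ networks are stored? (ii) Is the quadratic amplification of policy iteration a defect of the greedy step, which a better update could remove with one network or a few? (iii) Is the larger weight of the actor error in neural PPO real, or an artifact of the analysis? For question (i), the best tradeoff we know of is about $H^2/m$ \citep{sl,scherrer}. Question (ii) calls for a lower bound against all update rules and all ways of choosing what to store, while the classical counterexamples each target one algorithm.

\vskip4pt
\noindent{\bf Contribution.} We show that the answer to question (i) is $H^{1+1/m}$, up to logarithmic factors for each fixed $m$, within the class of monotone methods. These are the methods in which raising a stored estimate of an action never makes that action less likely. The upper bound $mH^{1+1/m}\epsilon$ takes $H$ policy evaluations and requires no closure property of the network class. Two networks already give $H^{3/2}$, and $\lfloor\log_2H\rfloor+1$ networks give $O(H\log H)$. This reduces the memory needed for nearly linear amplification exponentially.

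The lower bound is our main result, and it answers question (ii). For each $m$, we construct one Markov decision process and one $\epsilon$-accurate critic that defeat every monotone method with $m$ networks. The method may be adaptive and randomized, may run forever, and may return its best iterate. The same construction gives the exponent $1+1/(2^m-1)$ for arbitrary methods. In particular, every method with one network has nearly quadratic amplification, and no constant number of networks gives nearly linear amplification. The proof is an induction on $m$. We cut any run into epochs, in each of which at most $m-1$ stored networks are new. A hard instance for $m-1$ networks can then hide a small change of value in many epochs at once, and repeating this step makes the changes add up. For question (iii), a simpler instance shows that an actor error of order $H^{-2}$ defeats the update of \citet{liu}, even with exact critics.

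\vskip4pt
\noindent{\bf More Related Work.} The quadratic bound for approximate policy iteration and an example attaining it appear in \citet{bt}. See \citet{munos} for weighted norms. In that example, an error travels along a chain and grows at each step, and the case $m=1$ of our construction builds on this idea. Linear amplification is obtained by mixing policies \citep{kl}, keeping one policy per stage \citep{psdp}, averaging critics \citep{politex,vieillard}, or changing actions only when confident \citep{capi}. For general function classes, these methods store a new function at each iteration. In discounted problems, \citet{sl} cycle through the last $m$ policies and obtain amplification of order $(1-\gamma)^{-1}(1-\gamma^m)^{-1}$, which is tight for their scheme \citep{ls}. \citet{scherrer} discusses the resulting tradeoff between memory and accuracy. More recently, \citet{staq} keep a sliding window of regularized critics, and \citet{lzj} study the difficulties caused by a separately parametrized actor. Lower bounds on the iteration count of mirror descent \citep{johnson,barua} concern a different resource. Our upper bound combines the backward sweep of \citet{psdp} with a merging schedule from the theory of dynamic data structures \citep{bs}. We are not aware of an earlier lower bound on the number of stored critics that holds beyond a specific algorithm.

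\section{Background}
We first fix notation and recall the PPO update.

\vskip4pt
\noindent{\bf Markov Decision Process.}
We consider an episodic Markov decision process (MDP) with horizon $H\ge2$, a finite action space $\cA$, and a state space $\cS$ partitioned into stages $\cS_1,\dots,\cS_H$. An episode starts at a random state $s_1\in\cS_1$ and advances one stage per step. Rewards are nonnegative and sum to at most $1$. For a Markov policy $\pi$, we write $V^\pi$ and $Q^\pi$ for its state-value and action-value functions, $\nu^\pi_h$ for the law of $s_h$, and $\cL(\pi)=\EE[V^\pi(s_1)]$ for its expected total reward. Values after stage $H$ are zero, and $\pi^*$ is an optimal policy. A discounted problem with rewards scaled by $1-\gamma$ takes this form once we append the stage to the state and truncate at $H\approx(1-\gamma)^{-1}\log(1/\epsilon)$. For a vector $z\in\RR^{\cA}$, let $\osc z=\max_az(a)-\min_az(a)$.

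\vskip4pt
\noindent{\bf PPO.}
Given a critic $f_k$ that estimates $Q^{\pi_k}$, the version of PPO studied by \citet{liu} aims at the update
\begin{equation}\label{eq:ppo}
\pi_{k+1}(\cdot\,|\,s)\in\argmax_{p}\bigl\{\la f_k(s,\cdot),p\ra-\beta_{k,h}\cdot{\rm KL}(p\,\|\,\pi_k(\cdot\,|\,s))\bigr\},\qquad s\in\cS_h,
\end{equation}
where $p$ ranges over distributions on $\cA$. Their penalty $\beta_{k,h}$ is constant, and they represent $\pi_k$ as the softmax of an actor network $F_k$ at some temperature. Starting from $F_0=0$, the actor is trained by the regression
\begin{equation}\label{eq:distill}
F_{k+1}\approx(kF_k+f_k)/(k+1).
\end{equation}

\section{PPO with $m$ Networks}\label{sec:alg}
We now drop the assumption that \eqref{eq:distill} can be solved and keep only the ability to evaluate policies.

\vskip4pt
\noindent{\bf Policy Evaluation.}
At iteration $k=1,2,\dots$, we train one network $f_k:\cS\times\cA\to\RR$, which is shared across the stages. Its architecture and training procedure are arbitrary. Its error at $s$ is
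\[
e_k(s)=\osc\bigl(f_k(s,\cdot)-Q^{\pi_k}(s,\cdot)\bigr).
\]
This ignores state-dependent baselines, so $f_k$ may equally estimate the advantage function. The critic is \emph{$\epsilon$-accurate} if $e_k(s)\le\epsilon$ for all $k$ and $s$.

\vskip4pt
\noindent{\bf Policy Representation.}
A policy acts at a state by querying the stored networks there. The network under training is not counted as stored.

\begin{definition}[$m$-Network Method]\label{def:method}
At iteration $k$, an $m$-network method selects a set $M_k$ of past iterations such that
\begin{equation}\label{eq:memory}
M_1=\varnothing,\qquad M_{k+1}\subseteq M_k\cup\{k\},\qquad|M_k|\le m.
\end{equation}
It also selects a rule $\kappa_k$, plays the policy
\[
\pi_k(a\,|\,s)=\kappa_k\bigl(a\,\big|\,h,(f_u(s,\cdot))_{u\in M_k}\bigr),\qquad s\in\cS_h,
\]
and receives $f_k$. The choice of $M_k$ and $\kappa_k$ may be random, and may depend on the whole history and on the MDP. The method is \emph{monotone} if increasing one entry $f_u(s,a)$, with all other inputs fixed, never decreases the probability that $\kappa_k$ assigns to $a$.
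\end{definition}

Greedy rules, softmax rules applied to nonnegative combinations of critics, and mixtures of such rules are monotone. Thus approximate policy iteration is a monotone method with $m=1$. If every critic is kept, then $m$ iterations of PPO or of conservative policy iteration form a monotone $m$-network method.

\vskip4pt
\noindent{\bf Policy Improvement.}
We use \eqref{eq:ppo} with $\beta_{k,h}=0$ on a window $I_k$ of stages and $\beta_{k,h}=\infty$ elsewhere. The trust region thus limits how many stages change, and a critic is discarded once all of its stages have been overwritten. Let $b=\lfloor H^{1/m}\rfloor+1$. If the lowest nonzero digit of $k$ in base $b$ equals $d$ and has place value $b^i$, we set
\begin{equation}\label{eq:window}
n_k=d\cdot b^i,\qquad I_k=\{H-k+1,\dots,H-k+n_k\}.
\end{equation}

\begin{algorithm}[ht]
\caption{Windowed PPO}\label{alg:main}
\begin{algorithmic}[1]
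\REQUIRE horizon $H$ and number of networks $m$
\STATE Let $\pi_1$ be the uniform policy
\FOR{$k=1,\dots,H$}
\STATE Train a critic $f_k$ for $\pi_k$ on the window $I_k$ in \eqref{eq:window}
\STATE On the stages in $I_k$, let $\pi_{k+1}(\cdot\,|\,s)$ be uniform on $\argmax_af_k(s,a)$
\STATE On the other stages, let $\pi_{k+1}=\pi_k$
\STATE Discard the critics that $\pi_{k+1}$ does not use
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{proposition}\label{prop:schedule}
Algorithm \ref{alg:main} is a monotone $m$-network method, and $\sum_{k=1}^Hn_k\le mH\lfloor H^{1/m}\rfloor$.
\end{proposition}
\begin{proof}The proof is in Appendix \ref{app:upper}.\end{proof}

\section{Main Results}\label{sec:results}
We first bound the error of Algorithm \ref{alg:main} and then show that its exponent cannot be improved.

\subsection{Error Propagation}
The upper bound allows errors in either the uniform or the mean-square sense.

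\begin{assumption}[Critic Accuracy]\label{asm:critic}
One of the following holds.
\begin{itemize}
\item[(a)] The critic is $\epsilon$-accurate. In this case, we set $\varphi=1$.
\item[(b)] There are distributions $\mu_h$ on $\cS_h$ such that $\|{\rm d}\nu_h^\pi/{\rm d}\mu_h\|_{L^2(\mu_h)}\le\varphi$ for all $\pi$ and $h$, and $n_k^{-1}\sum_{h\in I_k}\EE_{\mu_h}[e_k(s)^2]\le\epsilon^2$ for all $k$.
\end{itemize}
\end{assumption}

The accuracy in (b) is the kind that least-squares regression on rollouts provides. Its density ratio ranges over all policies, whereas that of \citet{liu} compares the optimal policy with the iterates.

\begin{theorem}[Upper Bound]\label{thm:upper}
Under Assumption \ref{asm:critic}, the last policy of Algorithm \ref{alg:main} satisfies
\[
\cL(\pi^*)-\cL(\pi_{H+1})\le mH\lfloor H^{1/m}\rfloor\cdot\varphi\epsilon.
\]
For $m=\lfloor\log_2H\rfloor+1$, the right-hand side equals $mH\varphi\epsilon$.
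\end{theorem}
\begin{proof}The proof is in Section \ref{sec:sketch-upper}.\end{proof}

\subsection{Optimality of the Exponent}
In the next theorem, the critic answers online. That is, $f_k$ depends only on the choices that the method has made up to iteration $k$.

\begin{theorem}[Lower Bound]\label{thm:lower}
There is an absolute constant $C$ with the following property. Let $m\ge1$, $H\ge2$, and $\epsilon>0$. Consider one of the following classes of methods, with the stated value of $\Lambda$:
\begin{align*}
&\text{\rm(i) monotone $m$-network methods,}&&\Lambda=H^{1+1/m}\big/(C\log H)^{2m+2};\\
&\text{\rm(ii) all $m$-network methods,}&&\Lambda=2^{-2^m}H^{1+1/(2^m-1)}\big/(C\log H)^{4m};\\
&\text{\rm(iii) methods with any number of networks,}&&\Lambda=H-1.
\end{align*}
Then there exist a finite MDP with horizon $H$ and $16H^3$ actions, and an $\epsilon$-accurate critic, such that every run of every method in the class satisfies
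\[
\cL(\pi^*)-\cL(\pi_k)\ge\min\{1,\Lambda\epsilon\}/32\qquad\text{for all }k\ge1.
\]
\end{theorem}
\begin{proof}The proof is in Section \ref{sec:sketch-lower}.\end{proof}

Part (iii) is the familiar linear lower bound, which we include for comparison. Since the theorem covers all iterates, line search, early stopping, and validation cannot help. For rules that ignore state-dependent baselines, we may also add a baseline to $f_k$ so that $\|f_k-Q^{\pi_k}\|_\infty\le\epsilon/2$.

Let $\Lambda^*(H,m)$ be the infimum of all $\Lambda$ for which, given $\epsilon$, some monotone $m$-network method produces a $\Lambda\epsilon$-optimal policy for every MDP with horizon $H$ and every $\epsilon$-accurate critic.

\begin{corollary}[Memory and Error Amplification]\label{cor:law}
For each fixed $m$, we have $\Lambda^*(H,m)=H^{1+1/m+o(1)}$ as $H\to\infty$. To obtain $\Lambda^*(H,m)\le H(\log H)^{O(1)}$, it is sufficient that $m>\log_2H$ and necessary that $m=\Omega(\sqrt{\log H/\log\log H})$.
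\end{corollary}
\begin{proof}
Combine Theorem \ref{thm:upper} with Theorem \ref{thm:lower}(i) for small $\epsilon$. For the last claim, taking logarithms in the lower bound gives $m^{-1}\log H=O(m\log\log H)$.
\end{proof}

Two gaps remain. The number of networks in Corollary \ref{cor:law} is determined only up to roughly a square. For nonmonotone methods with $m\ge2$, we know only that the exponent lies between $1+1/(2^m-1)$ and $1+1/m$.

\subsection{Error of the Actor}
Theorem \ref{thm:lower} concerns worst-case errors in critics of the given reward. It does not cover networks fitted to other targets, such as regularized values or the average in \eqref{eq:distill}. For the update \eqref{eq:distill} itself, a direct argument shows that the amplification is again at least quadratic.

\begin{proposition}[Actor Error in Neural PPO]\label{prop:distill}
Let $H=2n+1$ with $n\ge2$. There is an MDP with the following property. For exact critics $f_k=Q^{\pi_k}$ and any temperatures, there are actors $F_k$ that solve \eqref{eq:distill} with an error of oscillation at most $n^{-2}$ at every state, and whose softmax policies satisfy $\cL(\pi^*)-\cL(\pi_k)\ge1/4$ for all $k$.
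\end{proposition}
\begin{proof}The proof is in Appendix \ref{app:distill}.\end{proof}

\section{Proof Sketch}\label{sec:sketch}
We derive the two theorems from three lemmas, which are proved in the appendix.

\subsection{Upper Bound}\label{sec:sketch-upper}
Each iteration solves one more stage and pays one critic error for each stage that it overwrites.

\begin{lemma}[One-Step Improvement]\label{lem:step}
Let $h=H-k+1$. For every $s\in\cS_h$, Algorithm \ref{alg:main} satisfies
\[
V^{\pi_{k+1}}(s)\ge\max_aQ^{\pi_k}(s,a)-\EE_{\pi_{k+1}}\Bigl[\sum_{j\in I_k}e_k(s_j)\,\Big|\,s_h=s\Bigr].
\]
\end{lemma}
\begin{proof}The proof is in Appendix \ref{app:upper}.\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
For $h=H-k+1$, let $\Delta_k=\EE_{\pi^*}[V^{\pi^*}(s_h)-V^{\pi_{k+1}}(s_h)]$, so that $\Delta_0=0$. The Bellman equations give
\[
\EE_{\pi^*}[V^{\pi^*}(s_h)-Q^{\pi_k}(s_h,a_h)]=\Delta_{k-1}.
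\]
Let $\pi$ follow $\pi^*$ before stage $h$ and $\pi_{k+1}$ from then on. Lemma \ref{lem:step} yields
\[
\Delta_k\le\Delta_{k-1}+\sum_{j\in I_k}\EE_{\nu_j^\pi}[e_k(s)]\le\Delta_{k-1}+n_k\varphi\epsilon,
\]
where in case (b) the last step is the Cauchy--Schwarz inequality. Since $\Delta_H=\cL(\pi^*)-\cL(\pi_{H+1})$, the theorem follows from Proposition \ref{prop:schedule}.
\end{proof}

\subsection{Lower Bound}\label{sec:sketch-lower}
Each decision in our MDP is between one hidden good action and many identical bad actions. A method that sees a tie almost never takes the good action. We first study an idealized game in which it never does.

\vskip4pt
\noindent{\bf Gadgets.}
A \emph{gadget} has two terminals $\top$ and $\bot$ of height $0$, finitely many nodes $v$ with integer heights $\hgt(v)\ge1$, and an \emph{entry} distribution on the nodes and terminals. Each node $v$ has a good distribution $G_v$ and a bad distribution $B_v$, both supported at heights below $\hgt(v)$. The height of the gadget is the largest height of a node. Let $w(v)$ be the probability of reaching $\top$ from $v$ by always following the good distribution. We extend functions on nodes and terminals to distributions by linearity.

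\vskip4pt
\noindent{\bf The Game.}
An \emph{$m$-play} is a sequence $(M_k,\rho_k)_{k\ge1}$, where the sets $M_k$ satisfy \eqref{eq:memory} and each $\rho_k:\mathbb N\times\RR^{M_k}\to[0,1]$ satisfies
\begin{equation}\label{eq:tie}
\rho_k(\cdot,0)=0.
\end{equation}
The empty vector counts as zero. The play is \emph{monotone} if each $\rho_k$ is nondecreasing in every coordinate of its second argument. At iteration $k$, the earlier reports $y_u(v)$ of the critic determine probabilities and values by
\[
p_k(v)=\rho_k\bigl(\hgt(v),(y_u(v))_{u\in M_k}\bigr),\qquad x_k(v)=p_k(v)x_k(G_v)+(1-p_k(v))x_k(B_v),
\]
with $x_k(\top)=1$ and $x_k(\bot)=0$. We call $x_k(G_v)-x_k(B_v)$ the \emph{gap} at $v$. A \emph{strategy with tolerance $\eta$} then reports, for each node $v$, a number $y_k(v)$ within $\eta$ of the gap. It may use only the first $k$ terms of the play.

\begin{definition}[Trap]
An \emph{$m$-trap with tolerance $\eta$} is a gadget with entry $X$, together with a strategy with tolerance $\eta$, such that $w(X)\ge1/8$ and, in every $m$-play, $x_k(X)=0$ for all $k$. A \emph{monotone $m$-trap} is defined in the same way with only monotone plays considered.
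\end{definition}

\begin{lemma}[From Traps to MDPs]\label{lem:reduction}
Suppose that there is an $m$-trap with height at most $H-1$ and tolerance $\eta\in[H^{-2},1]$. Then the conclusion of Theorem \ref{thm:lower} holds with $\Lambda=1/\eta$ for all $m$-network methods. A monotone $m$-trap gives the same conclusion for monotone methods.
\end{lemma}
\begin{proof}The proof is in Appendix \ref{app:reduction}.\end{proof}

The basic gadget is the \emph{corridor} of length $\ell$ and gap $g\le1/\ell$. It has nodes $v_1,\dots,v_\ell$ with $\hgt(v_d)=d$, and its entry is $v_\ell$. Writing $v_0=\bot$ and $\delta_v$ for a point mass, we set
\[
B_{v_d}=(1-1/\ell)\delta_{v_{d-1}}+(1/\ell)\delta_\bot,\qquad G_{v_d}=B_{v_d}+g(\delta_\top-\delta_\bot).
\]
The gap equals $g$ at every node and iteration, and
\begin{equation}\label{eq:corridor}
x_k(v_\ell)=g\sum_{d=1}^\ell(1-1/\ell)^{\ell-d}p_k(v_d),\qquad w(v_\ell)=g\ell\bigl(1-(1-1/\ell)^\ell\bigr)\ge g\ell/2.
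\end{equation}
With $g=1/\ell$ and all reports equal to zero, the corridor is a trap with tolerance $1/\ell$, even for $m=\infty$. The key lemma uses the bound on memory to divide this tolerance by a further factor $J$.

\begin{lemma}[One More Network]\label{lem:recursion}
There is an absolute constant $C_0$ such that the following holds for all integers $m,J,\ell\ge1$ and $\eta=1/(J\ell)$.
\begin{itemize}
\item[(a)] If there is a monotone $(m-1)$-trap with height $n$ and tolerance $J\eta$, then there is a monotone $m$-trap with tolerance $\eta$ and height at most $\ell+C_0J\log^2(2J)\cdot n$.
\item[(b)] If there is an $(m-1)$-trap with height $n$ and tolerance $\eta$, then there is an $m$-trap with tolerance $\eta$ and the same bound on its height.
\end{itemize}
\end{lemma}
\begin{proof}The proof is in Appendix \ref{app:recursion}.\end{proof}

The idea is to maintain a distribution from which $\top$ can be reached with constant probability, but whose value at every iteration equals that of a mixture of corridors. We change the mixture $O(J\log(2J))$ times, until its value is zero. Each change is passed on to the maintained distribution by $(m-1)$-traps. For monotone plays, each change has size at most $1/J$, which is why these inner traps may have tolerance $J\eta$.

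\begin{proof}[Proof of Theorem \ref{thm:lower}]
Part (iii) follows from Lemma \ref{lem:reduction}, applied to the corridor with $\ell=H-1$. This also proves (i) and (ii) whenever their value of $\Lambda$ is at most $1$.

One node with $G_v=\delta_\top$, $B_v=\delta_\bot$, and exact reports is a $0$-trap of height $1$ with any tolerance. Choose an absolute constant $C_1$ such that $\lambda=C_1\log^2H$ satisfies $C_0\log^2(2H^2)+1\le\lambda/2$ for all $H\ge2$, and let $C=\sqrt{2C_1}$.

For (i), let $J=\lfloor H^{1/m}/\lambda\rfloor$. If $J=0$, then $\Lambda\le1$. Otherwise, we apply Lemma \ref{lem:recursion}(a) for $i=1,\dots,m$ with $\ell=J^i$. This gives monotone $i$-traps with tolerance $J^{-i-1}$ and heights
\[
h_i\le J^i+(\lambda/2-1)Jh_{i-1},\qquad h_0=1.
\]
By induction, $h_i\le(\lambda J/2)^i$, so $h_m\le H/2\le H-1$. The final tolerance $\eta$ satisfies
\[
H^2\ge1/\eta=J^{m+1}\ge H^{1+1/m}/(2\lambda)^{m+1}=\Lambda,
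\]
and Lemma \ref{lem:reduction} applies.

For (ii), let $D=\lfloor(H/\lambda^m)^{1/(2^m-1)}\rfloor$. If $D=0$, then $\Lambda\le1$. Otherwise, let $J_i=D^{2^{m-i}}$ for $0\le i\le m$, so that $J_{i-1}=J_i^2$ and $J_0\le H^2$. We apply Lemma \ref{lem:recursion}(b) for $i=1,\dots,m$ with $J=J_i$ and $\ell=J_0/J_i$. This gives $i$-traps with tolerance $1/J_0$ and heights
\[
h_i\le J_0/J_i+(\lambda/2-1)J_ih_{i-1},\qquad h_0=1.
\]
By induction, $h_i\le(\lambda/2)^iJ_0/J_i$. Hence $h_m\le(\lambda/2)^mD^{2^m-1}\le H-1$. Finally,
\[
J_0=D^{2^m}\ge2^{-2^m}H^{1+1/(2^m-1)}/\lambda^{2m}\ge\Lambda,
\]
and Lemma \ref{lem:reduction} completes the proof.
\end{proof}

\begin{thebibliography}{99}
\small
\bibitem[Abbasi-Yadkori et~al.(2019)]{politex}
Abbasi-Yadkori, Y., Bartlett, P., Bhatia, K., Lazic, N., Szepesv\'ari, C. and Weisz, G. (2019). POLITEX: Regret bounds for policy iteration using expert prediction. \emph{ICML}.
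\bibitem[Alfano et~al.(2023)]{alfano}
Alfano, C., Yuan, R. and Rebeschini, P. (2023). A novel framework for policy mirror descent with general parameterization and linear convergence. \emph{NeurIPS}.
\bibitem[Bagnell et~al.(2003)]{psdp}
Bagnell, J.~A., Kakade, S., Ng, A.~Y. and Schneider, J. (2003). Policy search by dynamic programming. \emph{NeurIPS}.
\bibitem[Barua and Khodadadian(2026)]{barua}
Barua, A. and Khodadadian, S. (2026). Nearly minimax-optimal sample complexity of natural policy gradient with a matching information-theoretic lower bound. arXiv:2611.28628.
\bibitem[Bentley and Saxe(1980)]{bs}
Bentley, J.~L. and Saxe, J.~B. (1980). Decomposable searching problems I: Static-to-dynamic transformation. \emph{Journal of Algorithms}, 1, 301--358.
\bibitem[Bertsekas and Tsitsiklis(1996)]{bt}
Bertsekas, D.~P. and Tsitsiklis, J.~N. (1996). \emph{Neuro-Dynamic Programming}. Athena Scientific.
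\bibitem[Johnson et~al.(2023)]{johnson}
Johnson, E., Pike-Burke, C. and Rebeschini, P. (2023). Optimal convergence rate for exact policy mirror descent in discounted Markov decision processes. \emph{NeurIPS}.
\bibitem[Kakade and Langford(2002)]{kl}
Kakade, S. and Langford, J. (2002). Approximately optimal approximate reinforcement learning. \emph{ICML}.
\bibitem[Lesner and Scherrer(2015)]{ls}
Lesner, B. and Scherrer, B. (2015). Non-stationary approximate modified policy iteration. \emph{ICML}.
\bibitem[Li et~al.(2026)]{lzj}
Li, X., Zhang, Y. and Jiang, N. (2026). Beyond state-wise mirror descent: Offline policy optimization with parametric policies. arXiv:2602.23811.
\bibitem[Liu et~al.(2019)]{liu}
Liu, B., Cai, Q., Yang, Z. and Wang, Z. (2019). Neural proximal/trust region policy optimization attains globally optimal policy. arXiv:1906.10306.
\bibitem[Munos(2003)]{munos}
Munos, R. (2003). Error bounds for approximate policy iteration. \emph{ICML}.
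\bibitem[Scherrer(2014)]{scherrer}
Scherrer, B. (2014). Approximate policy iteration schemes: A comparison. \emph{ICML}.
\bibitem[Scherrer and Lesner(2012)]{sl}
Scherrer, B. and Lesner, B. (2012). On the use of non-stationary policies for stationary infinite-horizon Markov decision processes. \emph{NeurIPS}.
\bibitem[Schulman et~al.(2015)]{trpo}
Schulman, J., Levine, S., Abbeel, P., Jordan, M. and Moritz, P. (2015). Trust region policy optimization. \emph{ICML}.
\bibitem[Schulman et~al.(2017)]{ppo}
Schulman, J., Wolski, F., Dhariwal, P., Radford, A. and Klimov, O. (2017). Proximal policy optimization algorithms. arXiv:1707.06347.
\bibitem[Shilova et~al.(2025)]{staq}
Shilova, A., Davey, A., Driss, B. and Akrour, R. (2025). StaQ it! Growing neural networks for policy mirror descent. arXiv preprint.
\bibitem[Vieillard et~al.(2020)]{vieillard}
Vieillard, N., Kozuno, T., Scherrer, B., Pietquin, O., Munos, R. and Geist, M. (2020). Leverage the average: An analysis of KL regularization in reinforcement learning. \emph{NeurIPS}.
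\bibitem[Weisz et~al.(2022)]{capi}
Weisz, G., Gy\"orgy, A., Kozuno, T. and Szepesv\'ari, C. (2022). Confident approximate policy iteration for efficient local planning in $q^\pi$-realizable MDPs. \emph{NeurIPS}.
\end{thebibliography}

\appendix

\section{Proofs for the Upper Bound}\label{app:upper}
\begin{proof}[Proof of Proposition \ref{prop:schedule}]
Greedy and uniform rules are monotone. To count the stored critics, call $H-h+1$ the depth of stage $h$. Iteration $k$ overwrites the depths in $(k',k]$, where $k'=k-n_k$ is obtained from $k$ by setting its lowest nonzero digit to zero. If that digit has place value $b^i$, then $k'$ is a multiple of $b^{i+1}$. Every $u\in(k',k]$ satisfies $0<u-k'<b^{i+1}$, and hence $n_u\le u-k'$. None of these iterations changes a depth at most $k'$.

Thus $\pi_{k+1}$ uses only $f_k$ and the critics used by $\pi_{k'+1}$. By induction, the number of critics it uses is at most the number of nonzero digits of $k$. This is at most $m$, since $k\le H<b^m$.

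For each $0\le i<m$, at most $H/b^i$ iterations have their lowest nonzero digit at place value $b^i$, and each of them has $n_k\le(b-1)b^i$. Summing over $i$ gives $\sum_kn_k\le mH(b-1)$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:step}]
The performance difference identity \citep{kl} states that
\[
V^{\pi_{k+1}}(s)-V^{\pi_k}(s)=\EE_{\pi_{k+1}}\Bigl[\sum_{j=h}^H\bigl\la Q^{\pi_k}(s_j,\cdot),\pi_{k+1}(\cdot\,|\,s_j)-\pi_k(\cdot\,|\,s_j)\bigr\ra\,\Big|\,s_h=s\Bigr].
\]
The terms with $j\notin I_k$ vanish. For $j\in I_k$, the policy $\pi_{k+1}$ is greedy for $f_k$, so the $j$-th term is at least
\[
\bigl(\max_aQ^{\pi_k}(s_j,a)-V^{\pi_k}(s_j)\bigr)-e_k(s_j).
\]
The expression in parentheses is nonnegative. We keep it for $j=h$ and drop it for $j>h$, which proves the lemma.
\end{proof}

\section{Proof of Lemma \ref{lem:reduction}}\label{app:reduction}
\begin{proof}
Let $|\cA|=16H^3$ and $\theta=\min\{1,\epsilon/(2\eta)\}$.

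\vskip4pt
\noindent{\bf The MDP.} A state at stage $h$ is a triple $(h,v,a^*)$, where $v$ is a node or terminal with $\hgt(v)\le H-h$ and $a^*\in\cA$. The initial $v$ is drawn from the entry $X$. At every stage, $a^*$ is drawn uniformly and independently of $v$ and of the past. A state is \emph{active} if $\hgt(v)=H-h\ge1$. At an active state, action $a^*$ draws the next $v$ from $G_v$, and every other action draws it from $B_v$. At other states, $v$ does not change. The only reward is $\theta$, paid at stage $H$ if $v=\top$. Always playing $a^*$ shows that $\cL(\pi^*)\ge\theta w(X)\ge\theta/8$.

\vskip4pt
\noindent{\bf The Critic.} Let $\mathbf 1_a\in\RR^{\cA}$ be the indicator of $a$. When the method selects $M_k$ and $\kappa_k$, define, for $1\le d\le H-1$,
\[
\bar\rho_k(d,y)=\frac1{|\cA|}\sum_{a\in\cA}\kappa_k\bigl(a\,\big|\,H-d,(\theta y_u\mathbf 1_a)_{u\in M_k}\bigr),\qquad\rho_k=\max\{\bar\rho_k-1/|\cA|,\,0\},
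\]
and let $\rho_k=0$ at larger heights. Since $\bar\rho_k(d,0)=1/|\cA|$, condition \eqref{eq:tie} holds. Every run of the method therefore produces an $m$-play, which is monotone if the method is. We pass $(M_k,\rho_k)$ to the strategy of the trap and receive its reports $y_k(v)$. We set $f_k((h,v,a^*),\cdot)=\theta y_k(v)\mathbf 1_{a^*}$ at active states and $f_k=0$ elsewhere.

\vskip4pt
\noindent{\bf Accuracy and Suboptimality.} Averaged over $a^*$, the policy $\pi_k$ takes the good action at $v$ with probability
\[
\bar p_k(v)=\bar\rho_k\bigl(\hgt(v),(y_u(v))_{u\in M_k}\bigr),
\]
which is within $1/|\cA|$ of $p_k(v)$. Let $\bar x_k(v)$ be the probability that $\pi_k$ reaches $\top$ from $v$. It satisfies the recursion for $x_k$ with $\bar p_k$ in place of $p_k$. Induction on the height gives
\[
|\bar x_k(v)-x_k(v)|\le\hgt(v)/|\cA|\le\eta/16.
\]
At an active state, $Q^{\pi_k}$ equals $\theta\bar x_k(G_v)$ at $a^*$ and $\theta\bar x_k(B_v)$ at all other actions. Hence $e_k\le\theta(\eta+\eta/8)\le\epsilon$ there. At other states, $Q^{\pi_k}$ does not depend on the action, so $e_k=0$.

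Finally, $x_k(X)=0$ gives $\cL(\pi_k)=\theta\bar x_k(X)\le\theta/16$. The suboptimality is thus at least $\theta/16\ge\min\{1,\epsilon/\eta\}/32$. The argument also applies with $m=\infty$.
\end{proof}

\section{Proof of Lemma \ref{lem:recursion}}\label{app:recursion}
We prove (a) and (b) together. In case (a), all plays and traps below are monotone, and we put $\eta'=J\eta$. In case (b), we put $\eta'=\eta$.

Let $X$ and $Z$ be distributions on an existing gadget. To \emph{stack} a gadget $\Gamma$ on $(X,Z)$, we add a copy of $\Gamma$ whose heights are increased by the height of the existing gadget. In the copy, every occurrence of $\top$ is replaced by $X$, and every occurrence of $\bot$ by $Z$. For a given play, this does not affect the reports or values at existing nodes. If the entry of $\Gamma$ has $w$-value $w_\Gamma$, then the entry $X'$ of the copy satisfies
\begin{equation}\label{eq:w}
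w(X')=w_\Gamma w(X)+(1-w_\Gamma)w(Z).
\end{equation}

\subsection{Boosting}
\begin{lemma}\label{lem:boost}
Given a trap of height $n$ and an integer $t\ge1$, there is a trap for the same plays and tolerance, of height $tn$, whose entry has $w$-value at least $1-(7/8)^t$.
\end{lemma}
\begin{proof}
Let $X$ be the entry constructed for $t-1$, and stack the given trap on $(\delta_\top,X)$. Since $x_k(X)=0=x_k(\bot)$ for all $k$, the new copy faces the original game with the heights in $\rho_k$ shifted. Its strategy therefore keeps the value of its entry at zero. By \eqref{eq:w}, each copy multiplies $1-w$ by at most $7/8$.
\end{proof}

\subsection{Epochs}
We divide the iterations of an $m$-play into consecutive \emph{epochs}. Epoch $0$ begins at iteration $1$. A new epoch begins at iteration $k$ exactly when $M_k$ consists of $m$ iterations from the epoch of $k-1$. The \emph{color} $\col(k)\in\{0,1,2\}$ is the index of the epoch of $k$ modulo $3$. It is determined by $M_1,\dots,M_k$, so a strategy may use it. Arithmetic on colors is modulo $3$.

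Let $k_0$ be the first iteration in the epoch of $k$. Then $M_k\subseteq M_{k_0}\cup\{k_0,\dots,k-1\}$, and $M_{k_0}$ lies in the preceding epoch. Moreover, $M_k$ cannot contain $m$ iterations from the epoch of $k$, since a new epoch would then begin at $k$. Therefore,
\begin{equation}\label{eq:epoch}
\begin{gathered}
\text{at most $m-1$ elements of $M_k$ have color $\col(k)$,}\\
\text{and all other elements have color $\col(k)-1$.}
\end{gathered}
\end{equation}

The next lemma removes a difference in value on one color, provided that there is no difference on the preceding color.

\begin{lemma}[Disguise]\label{lem:disguise}
Consider a gadget with a strategy with tolerance $\eta$, distributions $X$ and $Z$ on it, and a color $c$. Suppose that, in every $m$-play, the difference $z_k=x_k(X)-x_k(Z)$ vanishes whenever $\col(k)=c-1$. In case (a), suppose also that $0\le z_k\le1/J$ for all $k$.

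Stack an $(m-1)$-trap $\Gamma$ with tolerance $\eta'$ on $(X,Z)$, and let $X'$ be the new entry. Then the strategy extends to the new nodes with tolerance $\eta$, in such a way that
\[
x_k(X')-x_k(Z)=\alpha_kz_k,
\]
where $\alpha_k\in[0,1]$ for all $k$, and $\alpha_k=0$ whenever $\col(k)=c$.
\end{lemma}
\begin{proof}
For a new node $v$, let $\tilde x_k(v)\in[0,1]$ be the value that it would have in $\Gamma$ itself under the probabilities $p_k$. By linearity,
\begin{equation}\label{eq:affine}
x_k(v)=x_k(Z)+z_k\tilde x_k(v).
\end{equation}
Thus the gap at $v$ is $z_k$ times its gap in $\Gamma$. In iterations whose color is not $c$, we report the exact gap at each new node. In particular, these reports are zero in iterations of color $c-1$.

We treat the iterations of color $c$, in their natural order, as a play on $\Gamma$. Let $d_0$ be the amount by which the heights were increased. For an iteration $k$ of color $c$, define
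\[
\tilde M_k=\{u\in M_k:\col(u)=c\},\qquad\tilde\rho_k(d,\tilde y)=\rho_k(d+d_0,y),
\]
where $y_u=z_u\tilde y_u$ for $u\in\tilde M_k$ and $y_u=0$ for $u\in M_k\setminus\tilde M_k$.

This is an $(m-1)$-play. Indeed, \eqref{eq:epoch} gives $|\tilde M_k|\le m-1$, and the first of these sets is empty. For consecutive iterations $k<k'$ of color $c$, we have $\tilde M_{k'}\subseteq\tilde M_k\cup\{k\}$ by \eqref{eq:memory}. Condition \eqref{eq:tie} is inherited from $\rho_k$. In case (a), $\tilde\rho_k$ is nondecreasing because $z_u\ge0$.

Let $\tilde y_k(v)$ be the reports of the strategy of $\Gamma$ in this play. In iterations of color $c$, we report $y_k(v)=z_k\tilde y_k(v)$. This uses only the first $k$ terms of the original play. By \eqref{eq:epoch}, each $u\in M_k\setminus\tilde M_k$ has color $c-1$, so its actual report at a new node is zero. Hence the probabilities in the simulated play equal the actual probabilities $p_k(v)$, and the simulated values equal $\tilde x_k(v)$.

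By \eqref{eq:affine}, the error of our report is at most $|z_k|\eta'$. This is at most $\eta$, since $|z_k|\le1/J$ in case (a) and $|z_k|\le1$ in case (b). Finally, let $\alpha_k$ be the value of $\tilde x_k$ at the entry of $\Gamma$. It vanishes in iterations of color $c$ because $\Gamma$ is a trap.
\end{proof}

\subsection{Construction of the Trap}
\begin{proof}[Proof of Lemma \ref{lem:recursion}]
Let
\[
N=3J,\qquad U=\lceil N(1+\log N)\rceil,\qquad R=N+3U.
\]

\vskip4pt
\noindent{\bf Step 1: Corridors.} We start with $N$ disjoint corridors of length $\ell$, all occupying the heights $1,\dots,\ell$. Corridor $i\in\{1,\dots,N\}$ has gap $\eta\lceil i/3\rceil\le1/\ell$. At iteration $k$, we report
\[
y^{(i)}_k=\eta\Bigl\lfloor\frac{i+\col(k)}3\Bigr\rfloor
\]
at each of its nodes. This is within $\eta$ of the gap. We use the same formula to define $y_k^{(0)}=0$, and for $0\le i\le N$ we put
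\[
\psi_k(i)=\frac1\ell\sum_{d=1}^\ell(1-1/\ell)^{\ell-d}\rho_k\bigl(d,(y_u^{(i)})_{u\in M_k}\bigr)\in[0,1].
\]
By \eqref{eq:corridor}, the entry of corridor $i$ has value $\lceil i/3\rceil\psi_k(i)/J$. By \eqref{eq:tie}, $\psi_k(0)=0$. In case (a), $\psi_k(i)$ is nondecreasing in $i$.

Let $c$ be the color with $i+c\equiv0\pmod3$. The reports $y_u^{(i)}$ and $y_u^{(i-1)}$ differ only when $\col(u)=c$. By \eqref{eq:epoch}, an iteration of color $c-1$ stores only iterations of colors $c-1$ and $c-2$. Therefore,
\begin{equation}\label{eq:quiet}
\psi_k(i)=\psi_k(i-1)\qquad\text{if }i+c\equiv0\pmod3\text{ and }\col(k)=c-1.
\end{equation}

\vskip4pt
\noindent{\bf Step 2: Mixtures.} We move $U$ tokens from position $N$ to position $0$, starting them three moves apart. After $q\in\{0,\dots,R\}$ moves, token $j\in\{0,\dots,U-1\}$ is at position
\[
i_j(q)=\max\bigl\{0,\min\{N,\,N+3j-q\}\bigr\}.
\]
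Define a distribution $Z_q$ as follows. Each token at a position $i\ge1$ assigns probability $J/(2U\lceil i/3\rceil)$ to the entry of corridor $i$. The remaining probability goes to $\bot$. The tokens at position $N$ contribute at most $1/2$ in total, and each position in $\{1,\dots,N-1\}$ holds at most one token. Hence the assigned probability is at most
\[
\frac12+\frac1{2U}\sum_{i=1}^{N-1}\frac Ni\le1,
\]
and $Z_q$ is well defined. Its value is
\[
x_k(Z_q)=\frac1{2U}\sum_{j=0}^{U-1}\psi_k(i_j(q)).
\]
We have $Z_R=\delta_\bot$. The distribution $Z_0$ gives probability $1/2$ to corridor $N$, whose gap is $1/\ell$, so $w(Z_0)\ge1/4$ by \eqref{eq:corridor}.

Let $D_q\subseteq\{1,\dots,N\}$ be the set of positions from which a token departs at move $q$. Different tokens depart from different positions, and all elements of $D_q$ are congruent to $1-q$ modulo $3$. Thus
\begin{equation}\label{eq:signal}
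x_k(Z_{q-1})-x_k(Z_q)=\frac1{2U}\sum_{i\in D_q}\bigl(\psi_k(i)-\psi_k(i-1)\bigr).
\end{equation}
Let $c_q$ be the color congruent to $q-1$. By \eqref{eq:quiet}, the difference \eqref{eq:signal} vanishes when $\col(k)=c_q-1$. In case (a), the increments of $\psi_k$ are nonnegative and sum to at most $1$. The difference then lies in $[0,1/(2U)]\subseteq[0,1/J]$.

\vskip4pt
\noindent{\bf Step 3: Disguises.} Apply Lemma \ref{lem:boost} to the given $(m-1)$-trap with $t=\lceil8\log(4R)\rceil$. This gives an $(m-1)$-trap $\Gamma$ with tolerance $\eta'$, height $tn$, and $w_\Gamma\ge1-1/(4R)$.

We construct distributions $X_0,\dots,X_R$ such that, in every $m$-play,
\begin{equation}\label{eq:invariant}
x_k(X_q)=x_k(Z_q)\ \text{ for all }k,\qquad w(X_q)\ge\frac14\Bigl(1-\frac1{4R}\Bigr)^{2q}.
\end{equation}
Let $X_0=Z_0$. Given $X_{q-1}$, the difference $x_k(X_{q-1})-x_k(Z_q)$ equals \eqref{eq:signal}. We may therefore apply Lemma \ref{lem:disguise} to $(X_{q-1},Z_q)$ with color $c_q$. For the resulting entry $X'$, the difference $x_k(X')-x_k(Z_q)$ vanishes on the colors $c_q-1$ and $c_q$. In case (a), it still lies in $[0,1/J]$.

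We apply Lemma \ref{lem:disguise} again, now to $(X',Z_q)$ with color $c_q+1$, and call the new entry $X_q$. The difference $x_k(X_q)-x_k(Z_q)$ vanishes on all three colors. By \eqref{eq:w}, we have $w(X_q)\ge w_\Gamma^2w(X_{q-1})$. This proves \eqref{eq:invariant}.

Take $X_R$ as the entry of the whole gadget. By \eqref{eq:invariant} and Bernoulli's inequality, $x_k(X_R)=0$ for all $k$ and $w(X_R)\ge1/8$. All reports have tolerance $\eta$, so we have an $m$-trap. It consists of the corridors and $2R$ stacked copies of $\Gamma$. Its height is $\ell+2Rtn$, and $2Rt\le C_0J\log^2(2J)$ for an absolute constant $C_0$.
\end{proof}

\section{Proof of Proposition \ref{prop:distill}}\label{app:distill}
\begin{proof}
Consider nodes $u_1,\dots,u_n$ with $\hgt(u_i)=i$, $G_{u_i}=\delta_{u_{i-1}}$, and $B_{u_i}=\delta_\bot$, where $u_0=\top$. Stack a corridor of length $n$ and gap $1/n$ on $(\delta_{u_n},\delta_\bot)$, and use its entry as the entry of the gadget. We convert this gadget to an MDP as in Appendix \ref{app:reduction}, with $\theta=1$. By \eqref{eq:corridor}, $\cL(\pi^*)\ge1/2$.

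Set $F_k=0$ at the active states of $u_i$ whenever $k<i$, and at the active states of the corridor for all $k$. Everywhere else, solve \eqref{eq:distill} exactly. Wherever we set $F_{k+1}=0$, we have also set $F_k=0$. The oscillation of the regression error there is thus $\osc Q^{\pi_k}(s,\cdot)/(k+1)$.

At $u_i$ with $k+1<i$, this is at most $1/|\cA|$, because $\pi_k$ is uniform at $u_{i-1}$. In the corridor with $k<n$, it is at most $1/|\cA|$, because $\pi_k$ is uniform at $u_n$. In the corridor with $k\ge n$, it is at most $1/(n(k+1))$. All three bounds are at most $n^{-2}$.

Every $\pi_k$ is uniform in the corridor, so it reaches $u_n$ with probability at most $1/|\cA|$. Hence $\cL(\pi^*)-\cL(\pi_k)\ge1/2-1/|\cA|\ge1/4$.
\end{proof}

\end{document}
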